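# A short proof of the convergence of the projected gradient method for convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2011, Fukuda and Graña Drummond proved that the projected gradient method for vector optimization, with Armijo backtracking, converges to a weakly efficient point from any feasible initial point. The objective is assumed to be continuously differentiable and convex with respect to the ordering cone, and each decreasing sequence of feasible values is assumed to be bounded below by a feasible value. We give a short, self-contained proof of this theorem under the same hypotheses. One elementary inequality for the search direction yields the descent property, a scalar function that decreases along the iterates and forces them to converge, and the optimality of the limit. We need no stationarity theorem for accumulation points, no continuity of the subproblem's solution or value, no multipliers or subdifferentials, and no summability estimates.

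**Keywords:** vector optimization; weak efficiency; projected gradient method; Armijo rule; Lyapunov function

**AMS Subject Classification:** 90C29; 90C30

## 1 Introduction

In vector optimization, objective values are compared by means of a convex cone $K$, and the choice $K=\mathbb{R}^m_+$ gives the usual multiobjective problem. Such problems are often reduced to scalar ones [13], at the price of choosing weights or other parameters beforehand. Descent methods avoid this choice. Steepest descent was extended to the multiobjective case in [7] and to general cones in [11], and the projected gradient method was extended by Graña Drummond and Iusem [10].

For the last method, with Armijo steplengths, Fukuda and Graña Drummond [8, Theorem 5.6] proved convergence of the whole sequence to a weakly efficient point, provided that the objective is smooth and $K$-convex and that its image satisfies a completeness condition (Assumption 5.1 below). Their proof has two parts. In the first, the subdifferential formula for a maximum of functions provides multipliers for each subproblem. Together with a summability lemma, these show that the iterates are quasi-Fejér convergent, so that a theorem from [5] applies. In the second, the stationarity of accumulation points is quoted from [10], after a repair of the continuity proof given there for the subproblem's value, and stationarity is shown to imply weak efficiency. Inexact directions and quasiconvex objectives were later treated in [1, 2, 9]. The concise proof in [1] covers general cones, but it also works with varying multipliers, and it quotes the stationarity, summability and quasi-Fejér results.

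The argument closest to ours is that of Bello-Cruz, Melo, Prudente and Serra [3, Lemma 4.1 and Theorem 4.4], for a proximal gradient method with $K=\mathbb{R}^m_+$ and a different line search. Three features of our proof are already there: the subproblem is handled without multipliers, convergence is proved before optimality, and a rejected steplength is used to bound the direction by a difference of gradients. That proof sums error terms attached to a varying active objective, invokes the quasi-Fejér theorem, and extracts a subsequence on which the same objective fails the test. It then obtains optimality by quoting from [15] the continuity of the subproblem's solution map and the characterization of its fixed points.

Here we remove these steps by two observations on the variational inequality of the subproblem (Lemma 3.1). First, this inequality and the Armijo condition both hold for *every* generator $w$ of the dual cone, active or not. We may therefore fix one $w$ for the whole run and combine them. It follows that

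$$x\mapsto \beta\langle w,f(x)-f(z)\rangle+\frac{\sigma}{2}\|x-z\|^2$$

does not increase along the iterates whenever the feasible point $z$ is at least as good as all of them. Here $f$ is the objective and $\beta,\sigma$ are parameters of the method. Second, when the directions tend to zero, the same inequality becomes the definition of weak efficiency. So we never have to consider the subproblem at the limit point, or the notion of stationarity.

Both observations have scalar antecedents. Controlling the growth of the squared distance by the decrease of the objective underlies the quasi-Fejér proofs in [4, 5, 12], and the optimality condition of the subproblem is passed to the limit in [4]. Our contribution is to show that, for a general ordering cone and the original Armijo rule, these ideas reduce the entire proof to two short lemmas and one monotone sequence. The only result we quote is the bipolar theorem for cones.

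Section 2 states the problem. Section 3 defines the search direction and proves the basic inequality. Section 4 describes the algorithm and examines rejected steplengths. The convergence theorem is proved in Section 5, and Section 6 comments on its hypotheses.

## 2 The problem

Throughout, $K\subset\mathbb{R}^m$ is a closed convex cone with nonempty interior and $K\cap(-K)=\{0\}$. We write $y\preceq y'$ when $y'-y\in K$, and $y\prec y'$ when $y'-y\in\operatorname{int}(K)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm.

The feasible set $C\subseteq\mathbb{R}^n$ is nonempty, closed and convex. The objective $f\colon\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable, with Jacobian $Jf$, and *$K$-convex* on $C$:

$$f(\lambda x+(1-\lambda)z)\preceq\lambda f(x)+(1-\lambda)f(z)\quad\text{for all }x,z\in C,\ \lambda\in[0,1].$$

We look for a *weakly efficient* point, that is, a point $x^*\in C$ such that no $z\in C$ satisfies $f(z)\prec f(x^*)$.

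## 3 Preliminaries

Let $K^*:=\{w\in\mathbb{R}^m\colon\langle w,y\rangle\ge0\text{ for all }y\in K\}$ be the dual cone. Fix a compact set $G$ with $0\notin G$ and $\operatorname{cone}(\operatorname{conv}(G))=K^*$. The algorithm in [8] uses the unit vectors of $K^*$, but any such $G$ will do. Put

$$\varphi(y):=\max_{w\in G}\langle w,y\rangle,\qquad M:=\max_{w\in G}\|w\|.$$

The function $\varphi$ is convex and continuous, and it describes the order:

$$y\preceq0\iff\varphi(y)\le0,\qquad\quad y\prec0\iff\varphi(y)<0.\tag{1}$$

The first equivalence restates the bipolar theorem, by which $K^{**}=K$ for every nonempty closed convex cone [14, Theorem 14.1]. For the second, note that $\{\varphi<0\}$ is an open subset of $-K$. Conversely, if $y\prec0$ and $w\in G$, then $y+\varepsilon w\preceq0$ for some $\varepsilon>0$, so $\langle w,y\rangle\le-\varepsilon\|w\|^2<0$.

For $w\in G$, the scalar function $\langle w,f(\cdot)\rangle$ is convex on $C$, and its gradient inequality reads

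$$\langle w,Jf(x)(z-x)\rangle\le\langle w,f(z)-f(x)\rangle\quad\text{for all }x,z\in C.\tag{2}$$

Given $\beta>0$ and $x\in C$, the *projected gradient direction* of [10] is

$$v(x):=\operatorname*{argmin}_{v\in C-x}h_x(v),\qquad h_x(v):=\beta\varphi(Jf(x)v)+\frac{\|v\|^2}{2},$$

and the optimal value is denoted by $\theta(x)$. The minimizer exists and is unique because $h_x$ is continuous and strongly convex. As $h_x(0)=0$, we have $\theta(x)=0$ if and only if $v(x)=0$.

The next lemma is the basis of the proof. It combines (2) with a form of the standard three-point inequality for a proximal step (cf. [6] and [3, inequality (15)]).

**Lemma 3.1.** *Let $x,z\in C$, $w\in G$ and $v=v(x)$. Then*

$$\beta\langle w,Jf(x)v\rangle+\|v\|^2+\langle v,x-z\rangle\le\beta\varphi\big(f(z)-f(x)\big).\tag{3}$$

*In particular, taking $z=x$,*

$$\beta\langle w,Jf(x)v\rangle\le-\|v\|^2.\tag{4}$$

*Proof.* Write $J=Jf(x)$ and $u=z-x$. For $s\in(0,1]$, the vector $v+s(u-v)$ lies in $C-x$. By the minimality of $v$ and the convexity of $\varphi$,

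$$0\le\frac{h_x(v+s(u-v))-h_x(v)}{s}\le\beta\varphi(Ju)-\beta\varphi(Jv)+\langle v,u-v\rangle+\frac s2\|u-v\|^2.$$

Letting $s\to0$ gives

$$\beta\varphi(Jv)+\|v\|^2+\langle v,x-z\rangle\le\beta\varphi\big(J(z-x)\big).\tag{5}$$

Now $\langle w,Jv\rangle\le\varphi(Jv)$ by definition, and $\varphi(J(z-x))\le\varphi(f(z)-f(x))$ by (2). □

## 4 The algorithm

The following is the method introduced in [10] and analyzed in [8].

**Algorithm 4.1.** *Projected gradient method with Armijo backtracking.*

1. Take $x^0\in C$, $\beta>0$, $\nu>1$ and $\sigma\in(0,1)$. Let $k=0$.
2. Compute $v^k:=v(x^k)$.
3. Stop if $\theta(x^k)=0$, that is, if $v^k=0$.
4. Let $t_k$ be the first of the numbers $t=1,\nu^{-1},\nu^{-2},\dots$ that satisfies
$$f(x^k+tv^k)\preceq f(x^k)+\sigma tJf(x^k)v^k.\tag{6}$$
5. Put $x^{k+1}:=x^k+t_kv^k$, increase $k$ by one and return to step 2.

A steplength can be rejected only if the direction is small compared with the change in the Jacobian. We use this fact both to see that step 4 terminates and, later, to show that $v^k\to0$.

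**Lemma 4.2.** *If $x^k\in C$ and (6) fails for some $t\in(0,1]$, then*

$$\|v^k\|<\frac{\beta M}{1-\sigma}\,\big\|Jf(x^k+tv^k)-Jf(x^k)\big\|.\tag{7}$$

*Proof.* Write $x=x^k$, $v=v^k$ and $p=x+tv\in C$. By (1), there is $w\in G$ such that

$$\sigma t\langle w,Jf(x)v\rangle<\langle w,f(p)-f(x)\rangle\le t\langle w,Jf(p)v\rangle,$$

where the second inequality is (2) at the point $p$. Divide by $t$, subtract $\langle w,Jf(x)v\rangle$ and use (4) to get

$$\frac{1-\sigma}{\beta}\|v\|^2\le(\sigma-1)\langle w,Jf(x)v\rangle<\big\langle w,(Jf(p)-Jf(x))v\big\rangle\le M\|Jf(p)-Jf(x)\|\,\|v\|.$$

Hence $v\ne0$, and (7) follows. □

The right-hand side of (7) tends to zero with $t$. Thus, if $x^k\in C$ and $v^k\neq0$, all sufficiently small $t>0$ satisfy (6), and $t_k$ exists. The point $x^{k+1}$ lies between $x^k$ and $x^k+v^k$, so it belongs to $C$. By induction, the algorithm is well defined and its iterates are feasible.

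Moreover, (6) and (4) give $\langle w,f(x^{k+1})-f(x^k)\rangle<0$ for all $w\in G$. By (1), the sequence $\{f(x^k)\}$ is *$K$-decreasing*, meaning that $f(x^{k+1})\prec f(x^k)$ for all $k$.

## 5 Convergence of the method

The remaining hypothesis is [8, Assumption 5.5].

**Assumption 5.1.** *Every $K$-decreasing sequence $\{y^k\}$ in $f(C)$ admits a point $z\in C$ with $f(z)\preceq y^k$ for all $k$.*

**Theorem 5.2.** *([8, Theorem 5.6]) Let $f$ be continuously differentiable and $K$-convex on $C$, and let Assumption 5.1 hold. Then, for any choices in step 1, Algorithm 4.1 either stops at a weakly efficient point or generates a sequence that converges to one.*

*Proof.* If the algorithm stops at $x^k$, then $v^k=0$, so (3) gives $\varphi(f(z)-f(x^k))\ge0$ for all $z\in C$. By (1), $x^k$ is weakly efficient. Suppose from now on that the algorithm does not stop, and fix any $w\in G$.

*The iterates converge.* By Assumption 5.1, the set

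$$T:=\{z\in C\colon f(z)\preceq f(x^k)\text{ for all }k\}$$

is nonempty. For $z\in T$, define

$$E_z(x):=\beta\langle w,f(x)-f(z)\rangle+\frac\sigma2\|x-z\|^2,$$

so that $E_z(x^k)\ge\frac\sigma2\|x^k-z\|^2$. Using (6), and then $t_k\le1$ and (3), we obtain

$$\begin{aligned}E_z(x^{k+1})-E_z(x^k)&\le\sigma t_k\Big[\beta\langle w,Jf(x^k)v^k\rangle+\frac{t_k}{2}\|v^k\|^2+\langle v^k,x^k-z\rangle\Big]\\&\le\sigma t_k\beta\,\varphi\big(f(z)-f(x^k)\big)\le0.\end{aligned}\tag{8}$$

Hence $\{x^k\}$ is bounded and has an accumulation point $x^*\in C$. Since $f(x^j)\preceq f(x^k)$ for $j\ge k$, the continuity of $f$ and the closedness of $K$ give $x^*\in T$. So $\{E_{x^*}(x^k)\}$ is nonincreasing by (8), and it has a subsequence tending to $E_{x^*}(x^*)=0$. Therefore $\frac\sigma2\|x^k-x^*\|^2\le E_{x^*}(x^k)\to0$.

*The directions tend to zero.* If $t_k=1$, then $v^k=x^{k+1}-x^k$. Otherwise, the steplength $\nu t_k\le1$ was rejected, and Lemma 4.2 applies to it. In either case,

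$$\|v^k\|\le\|x^{k+1}-x^k\|+\frac{\beta M}{1-\sigma}\,\big\|Jf\big(x^k+\nu(x^{k+1}-x^k)\big)-Jf(x^k)\big\|.$$

The right-hand side tends to zero, because $x^k\to x^*$ and $Jf$ is continuous.

*The limit is weakly efficient.* Take any $z\in C$, put $x=x^k$ in (3) and let $k\to\infty$. The left-hand side tends to zero, so $\varphi(f(z)-f(x^*))\ge0$. By (1), $f(z)\not\prec f(x^*)$. □

## 6 Final remarks

Assumption 5.1 was used only to ensure that $T\ne\emptyset$, which is the hypothesis adopted in [1]. As the proof shows, every accumulation point belongs to $T$. Hence, in the setting of Section 2 and without Assumption 5.1, an infinite sequence generated by the method either converges to a weakly efficient point or satisfies $\|x^k\|\to\infty$. The first alternative occurs exactly when $T\neq\emptyset$.

The same proof also gives [1, Theorem 4.1] in the case of exact directions. Suppose that $f$ is continuously differentiable but only *$K$-quasiconvex*, so that the sets $\{x\in C\colon f(x)\preceq y\}$ are convex. Inequality (5), and hence (4), did not use the convexity of $f$. In Lemma 4.2, the mean value theorem can replace (2); it yields (7) with $x^k+tv^k$ replaced by some point between $x^k$ and $x^k+tv^k$, which suffices for both uses of the lemma. Assume now that the method does not stop and that $T\ne\emptyset$. For $z\in T$ and $s\in[0,1]$ we have $f(x^k+s(z-x^k))\preceq f(x^k)$, and therefore $Jf(x^k)(z-x^k)\preceq0$. With (5) in place of (3), the proof of Theorem 5.2 then shows that $x^k\to x^*$ and that $\varphi(Jf(x^*)(z-x^*))\ge0$ for all $z\in C$. The latter condition says that $x^*$ is stationary. We have not treated the inexact directions of [1, 9].
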